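# Independent over-relaxation in two-step modulus-based synchronous multisplitting methods for symmetric linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In the relaxed two-step modulus-based multisplitting method, each worker may choose its own relaxation parameter at each step. We ask whether the workers can over-relax by a problem-independent amount without coordinating these choices. We treat the Jacobi-type splitting with nonoverlapping blocks, assuming that $M$ and $2\Omega-M$ are symmetric positive definite and that each worker's parameters are positive with divergent sum. The answer is yes for two workers and no for three: periodic parameters bounded by any given number above 1 can cause divergence. For symmetric $H_+$-matrices with $\Omega\ge D_M$, the answer is yes for every number $\ell$ of workers, with any upper bound below $1+1/(3+\sqrt{8\ell})$. Without the $H$-matrix assumption, and for every $\ell$, parameters in a compact subset of $(1-1/\sqrt2,\,1+1/\sqrt2)$ give convergence.

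**Keywords** Linear complementarity problem · Over-relaxation · Multisplitting · Products of projections

**Mathematics Subject Classification** 65F10 · 65Y05 · 90C33

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a vector $z$ with
$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0 .$$
The modulus-based methods of Bai (2010) compute $z=(|x|+x)/\gamma$ from the equation
$$(\Omega+M)x=(\Omega-M)|x|-\gamma q,\tag{1}$$
where $\Omega$ is positive diagonal and $\gamma>0$. Two-step and parallel versions are due to Zhang (2011), Bai and Zhang (2013) and Zhang (2015).

Zhang, Guo, Zheng and Vong (2024) added a relaxation parameter $\lambda^{(k,i)}$ that depends on both the step $k$ and the worker $i$. Their convergence theorem allows independent choices, but its upper bound tends to 1 as the comparison matrix of $M$ approaches singularity. Their experiments use one common parameter well above 1.

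For a common parameter and the symmetric Jacobi-type iteration studied here, the theory of averaged operators gives the problem-independent bound $3/2$ (Ogura and Yamada 2002; Combettes and Yamada 2015). That argument does not apply when the workers use different sequences of parameters. This leads to our question: *is there a problem-independent $a>0$ such that every worker may choose its parameters freely in $(0,1+a]$?* For the corresponding linear iteration, every $a<1$ will do. For the LCP, the answer is as follows.

| Matrix class | $\ell=2$ | Fixed $\ell\ge3$ |
|---|---|---|
| $M$ and $2\Omega-M$ symmetric positive definite | yes (Theorem 6) | no (Theorem 7) |
| $M$ a symmetric $H_+$-matrix, $\Omega\ge D_M$ | yes | yes (Theorem 5) |

The table refers to the Jacobi-type splitting, nonoverlapping blocks, and $\sum_k\lambda^{(k,i)}=\infty$ for each $i$. The negative answer also holds for the Gauss–Seidel multisplitting. Theorem 4 shows how a common lower bound on the parameters restores convergence. Its range extends beyond $3/2$, even though the choices are independent.

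Section 2 describes the iteration, Sect. 3 proves the convergence results, and Sect. 4 constructs the divergent examples. Section 5 concludes.

We use the following notation. The norm $\|\cdot\|$ is Euclidean, $\|x\|_A^2=x^TAx$, and $x_\pm=\max(\pm x,0)$ entrywise. We write $\Delta x_k=x_{k+1}-x_k$. The diagonal part of $M$ is $D_M$. The comparison matrix $\langle M\rangle$ has entries $|m_{ii}|$ on the diagonal and $-|m_{ij}|$ elsewhere. A symmetric matrix with positive diagonal is an $H_+$-matrix exactly when its comparison matrix is positive definite.

## 2 The method

Let $M=F_i^{(s)}-G_i^{(s)}$ for $s=1,2$ and $1\le i\le\ell$. Let $E_i\ge0$ be diagonal matrices with $\sum_iE_i=I$. The blocks are *nonoverlapping* if all entries of the $E_i$ are 0 or 1.

**Method 1** (Zhang et al. 2024) Given $x^{(k)}$, worker $i$ solves
$$\begin{aligned}(\Omega+F_i^{(1)})\,\hat x_i&=G_i^{(1)}x^{(k)}+(\Omega-M)|x^{(k)}|-\gamma q,\\ (\Omega+F_i^{(2)})\,\tilde x_i&=G_i^{(2)}\hat x_i+(\Omega-M)|\hat x_i|-\gamma q .\end{aligned}$$
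The next iterate is $x^{(k+1)}=\sum_iE_i\big(\lambda^{(k,i)}\tilde x_i+(1-\lambda^{(k,i)})x^{(k)}\big)$.

The *Jacobi-type splitting* is $F_i^{(1)}=F_i^{(2)}=\Omega$. Our standing assumption is

**(A)** $M$ and $2\Omega-M$ are symmetric positive definite.

Put $x_k=\Omega^{1/2}x^{(k)}$, $B=I-\Omega^{-1/2}M\Omega^{-1/2}$ and $c=\frac\gamma2\Omega^{-1/2}q$. Each half-step applies the map $T(x)=Bx_+-c$, so Method 1 becomes
$$x_{k+1}=x_k+\Lambda_k\big(T^2(x_k)-x_k\big),\qquad \Lambda_k=\sum_i\lambda^{(k,i)}E_i .\tag{2}$$
Assumption (A) says that $B=B^T$ and $\|B\|<1$. Thus $T$ has a unique fixed point $x^*$, the scaled solution of (1). We write
$$z_k=(x_k)_+,\quad y_k=(Bz_k-c)_+,\quad w_k=By_k-c,\quad d_k=w_k-x_k,\quad r_k=z_k-w_k .$$
Since $\|x_k-x^*\|\le\|d_k\|/(1-\|B\|^2)$, convergence follows from $d_k\to0$.

Two observations will be needed.

- If $M$ is a symmetric $H_+$-matrix and $\Omega\ge D_M$, then $I-|B|=\Omega^{-1/2}\langle M\rangle\Omega^{-1/2}$ is positive definite. The Perron–Frobenius theorem gives $\rho(|B|)<1$, so (A) holds.

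- Let $\Omega=D_M$, and let $L_i$ and $U_i$ be the strictly lower and upper triangular parts of $E_iBE_i$. In scaled variables, the Gauss–Seidel multisplitting of Zhang et al. (2024) reads
$$\hat x_i=T(x_k)+\tfrac12L_i(\hat x_i-x_k),\qquad \tilde x_i=T(\hat x_i)+\tfrac12U_i(\tilde x_i-\hat x_i).\tag{3}$$
Suppose that the indices are coloured red and black, that $B$ couples only indices of different colours, and that red precedes black in each block. Then the red rows of $L_i$ and the black rows of $U_i$ vanish. Hence the black components of the iterates evolve exactly as in (2).

## 3 Convergence analysis

We begin with two lemmas. Define
$$\mathcal E(z,y)=\tfrac12\|z\|^2+\tfrac12\|y\|^2-y^TBz+c^T(z+y),$$
$$\Phi(z)=\min_{y\ge0}\mathcal E(z,y)=\tfrac12\|z\|^2+c^Tz-\tfrac12\|(Bz-c)_+\|^2 .$$
Under (A), the Hessian $\mathcal A=\begin{pmatrix}I&-B\\-B&I\end{pmatrix}$ of $\mathcal E$ is positive definite, so $\Phi$ is convex and bounded below. Since $\frac12\|z\|^2-\Phi(z)$ is also convex, $\nabla\Phi$ is 1-Lipschitz.

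Put $\Phi_k=\Phi(z_k)=\mathcal E(z_k,y_k)$ and note that $\nabla\Phi(z_k)=r_k$. The standard inequality for convex functions with 1-Lipschitz gradient (Nesterov 2004, Theorem 2.1.5) gives
$$\tfrac12\|r_k-r_m\|^2\le\Phi_k-\Phi_m-r_m^T(z_k-z_m)\quad\text{for all }k,m.\tag{4}$$

The *length* of a polygonal path $p$ with respect to a quadratic function $F$ is
$$\mathcal L(p)=\int\sum_j|\partial_jF(p(t))|\,|\dot p_j(t)|\,dt .$$
Let $\mathcal L_k$ be the length, with respect to $\mathcal E$, of the path
$$(z_k,y_k)\to(z_{k+1},y_k)\to(z_{k+1},y_{k+1}).$$
Then $|\Delta\Phi_k|\le\mathcal L_k$. Finally, put $\theta_{k,i}=\min\{\lambda^{(k,i)},1\}$.

**Lemma 2** *Assume (A) and $\lambda^{(k,i)}>0$. Then*
$$2\Delta\Phi_k\le\|z_{k+1}-w_k\|^2-\|z_k-w_k\|^2-\|\Delta w_k\|^2,\tag{5}$$
$$\mathcal L_k\le-\Delta\Phi_k+\|(\Lambda_k-I)_+d_k\|^2 .\tag{6}$$
*For nonoverlapping blocks, also*
$$\sum_i\|E_i\Delta z_k\|^2/\theta_{k,i}\le4\mathcal L_k .\tag{7}$$

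*Proof* On the first segment, $\mathcal E$ equals $\frac12\|z-w_k\|^2$ plus a constant. On the second, every coordinate moves downhill to its minimizer on $[0,\infty)$. There $\mathcal E$ falls by at least $\frac12\|\Delta y_k\|^2\ge\frac12\|\Delta w_k\|^2$. This proves (5).

Consider one coordinate of the first segment, and drop the indices, so that $x'=x+\lambda d$ and $d=w-x$. The move from $x_+$ to $x'_+$ is trivial or is part of the move from $x$ to $x'$. It goes uphill only after passing $w$, so it climbs by at most $\frac12(\lambda-1)_+^2d^2$. The length equals the net descent plus twice the total climb, which proves (6).

This coordinate contributes to $\mathcal L_k$ the integral of $|t-w|$ over an interval of length $h=|x'_+-x_+|$. The integral is always at least $h^2/4$. If $\lambda\le1$, then $h\le\lambda|d|$, and the integral is at least $h(1-\lambda)|d|+h^2/2\ge h^2/(2\lambda)$. This proves (7). □

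Sakai (1995) bounded the squared displacement by the loss of squared norm for quasi-periodic products of orthogonal projections. For arbitrary orders no dimension-free bound exists, by the examples of Paszkiewicz (2012) and Kopecká and Müller (2014). The next lemma gives a bound of this kind for $H_+$-matrices. It holds along every path, including paths that go uphill.

**Lemma 3** *Let $F$ be a quadratic function whose Hessian $A$ is a symmetric $H_+$-matrix. Then every polygonal path $p$ on $[0,1]$ satisfies*
$$\|p(1)-p(0)\|_A^2\le8\,\mathcal L(p).$$

*Proof* After a translation, $\nabla F(p)=Ap$. Suppose first that $A$ has nonpositive off-diagonal entries. For $\varepsilon>0$, let $W(t)$ be diagonal with entries $(|\dot p_j|+\varepsilon)/(|(Ap)_j|+\varepsilon)$. Define an inner product on paths by
$$J(f,g)=\int_0^1\big((Af)^TW(Ag)+\dot f^TW^{-1}\dot g\big)\,dt .$$
Then $\limsup_{\varepsilon\to0}J(p,p)\le2\mathcal L(p)$.

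Let $\dot f=-WAf$, and put $\varrho=Af$ and $u^\pm(t)=\int_0^tW\varrho_\pm$. These are analogues of the sandpile odometer of Levine and Peres (2009). For almost every $t$, the $j$th component of $\varrho_++Au^+$ has derivative
$$(AW\varrho_-)_j\ \text{ if }\varrho_j>0,\qquad (AW\varrho_+)_j\ \text{ if }\varrho_j\le0 .$$
In both cases only off-diagonal entries of $A$ contribute, so the derivative is nonpositive. Hence
$$\varrho_+(t)\ge A\big(u^+(1)-u^+(t)\big).$$
Multiplying by $\dot u^+\ge0$ and integrating gives $\int\varrho_+^TW\varrho_+\ge\frac12\|u^+(1)\|_A^2$. The same argument applies to $\varrho_-$ and $u^-$. Since $f(1)-f(0)=u^-(1)-u^+(1)$, we obtain
$$\|f(1)-f(0)\|_A^2\le4\int_0^1\varrho^TW\varrho\,dt=2J(f,f).\tag{8}$$
By time reversal, (8) also holds for solutions $g$ of $\dot g=WAg$.

For such $f$ and $g$ and any path $h$, direct calculation gives
$$J(f,g)=0,\qquad J(f,h)=-[f^TAh]_0^1,\qquad J(g,h)=[g^TAh]_0^1 .$$
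If $f+g$ vanishes at both endpoints, then $J(f,f)=J(f,f+g)=0$, so $f=g=0$. By counting dimensions, we can therefore choose $f$ and $g$ so that $h=p-f-g$ vanishes at both endpoints. The paths $f,g,h$ are then $J$-orthogonal, and (8) gives
$$\|p(1)-p(0)\|_A^2\le4J(f,f)+4J(g,g)\le4J(p,p).$$
Letting $\varepsilon\to0$ proves this case.

In general, write $A=D_A-S$ and set
$$\hat A=\begin{pmatrix}D_A-S_+&-S_-\\-S_-&D_A-S_+\end{pmatrix}.$$
This matrix acts as $\langle A\rangle$ on vectors $(v,v)$ and as $A$ on vectors $(v,-v)$. It is thus positive definite, and its off-diagonal entries are nonpositive. Apply the first case to the path $(p,-p)$, which doubles both sides of the inequality. □

We now turn to the convergence theorems. The first allows arbitrary weights and any number of workers.

**Theorem 4** *Assume (A). Let $0\le a\le b$ and $a^2+b^2<1$. If $1-b\le\lambda^{(k,i)}\le1+a$ for all $k$ and $i$, then (2) converges to $x^*$ from every initial vector.*

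*Proof* Choose $\kappa\le\frac12$ with $a^2<\kappa<1-b^2$. Put
$$\sigma=\frac{\kappa}{1-\kappa}\le1,\qquad \delta=\min\{\kappa-a^2,\ \kappa-\sigma b^2,\ 1-\kappa-b^2\}>0 .$$
For scalars $x$ and $w$, let $g(x,w)=|w-x|$ if $x<0$, and $g(x,w)=w_-$ if $x\ge0$. Since $g$ is 1-Lipschitz in $w$,
$$\kappa g(x',w')^2-(w'-w)^2\le\sigma g(x',w)^2 .$$
Set $\Psi_k=2\Phi_k+\kappa\sum_jg(x_{k,j},w_{k,j})^2$. By (5), $\Delta\Psi_k$ is at most the sum over all coordinates of
$$R=(x'_+-w)^2-(x_+-w)^2+\sigma g(x',w)^2-\kappa g(x,w)^2 .$$
Here $x'=x+\lambda d$, $d=w-x$ and $|x'-w|=t|d|$, where $t=|1-\lambda|\le b$. There are four cases.

*Case 1: $x<0$, $x'<0$.* Then $R=(\sigma t^2-\kappa)d^2$.

*Case 2: $x<0\le x'$.* Then $R=(t^2-\kappa)d^2-w^2+\sigma w_-^2$. If $\lambda>1$, this is at most $(a^2-\kappa)d^2$. If $\lambda\le1$, then $w\ge t|d|$, so $R\le-\kappa d^2$.

*Case 3: $x\ge0$, $x'\ge0$.* Since $w_-\le|d|$ and $\sigma-\kappa\le\kappa$,
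$$R=(t^2-1)d^2+(\sigma-\kappa)w_-^2\le(b^2-1+\kappa)d^2 .$$

*Case 4: $x'<0\le x$.* Then $R=w^2-\kappa w_-^2+(\sigma t^2-1)d^2$. If $w<0$, then $|w|\le|d|$. If $w\ge0$, then $w\le b|d|$. Either way $w^2-\kappa w_-^2\le(1-\kappa)d^2$, so $R\le(\sigma b^2-\kappa)d^2$.

Thus $\Delta\Psi_k\le-\delta\|d_k\|^2$. Since $\Psi_k$ is bounded below, $d_k\to0$. □

The upper bound in Theorem 4 tends to 1 as the lower bound tends to 0. The next two theorems need no lower bound. They assume only

**(B)** the blocks are nonoverlapping, all $\lambda^{(k,i)}$ are positive, and $\sum_k\lambda^{(k,i)}=\infty$ for each $i$.

**Theorem 5** *Let $M$ be a symmetric $H_+$-matrix, let $\Omega\ge D_M$, and assume (B). If*
$$\lambda^{(k,i)}\le1+a\quad\text{for all }k,i,\qquad 0\le a<\frac1{3+\sqrt{8\ell}},$$
*then (2) converges to $x^*$ from every initial vector.*

*Proof* Since $\rho(|B|)<1$, the matrix $\mathcal A$ is an $H_+$-matrix. Put $p_k=(z_k,y_k)$. Lemma 3 and the inequality $\|z-By\|^2\le\|(z,y)\|_{\mathcal A}^2$ give
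$$\|r_t-r_s\|^2\le\|p_t-p_s\|_{\mathcal A}^2\le8\sum_{s\le k<t}\mathcal L_k .\tag{9}$$

Fix a horizon $N$ and a worker $i$, and write $\lambda_k=\lambda^{(k,i)}$. Mark the index 0 and all indices $k\le N$ with $\lambda_k>1$. Let $s<t$ be consecutive marked indices, and put $\pi_k=\prod_{k<m<t}(1-\lambda_m)$. Then $0\le\pi_s\le\dots\le\pi_{t-1}=1$. The recursion $d_{k+1}=(I-\Lambda_k)d_k+\Delta z_k-\Delta r_k$ yields
$$E_id_t=\pi_s(1-\lambda_s)E_id_s+\sum_{k=s}^{t-1}\pi_kE_i\Delta z_k-E_i\sum_{k=s}^{t-1}\pi_k\Delta r_k .\tag{10}$$

Summation by parts shows that the last sum is a convex combination of the vectors $r_t-r_k$, $s\le k<t$. By (9), its squared norm is at most $8\sum_{s\le k<t}\mathcal L_k$.

For $k>s$ we have $\pi_k\lambda_k=\pi_k-\pi_{k-1}$, so $\sum_{s\le k<t}\pi_k\theta_{k,i}\le1$. By Cauchy–Schwarz, the first sum in (10) has squared norm at most $\sum_{s\le k<t}\|E_i\Delta z_k\|^2/\theta_{k,i}$.

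Now put
$$L=\sum_{k\le N}\mathcal L_k,\qquad X^2=\sum_i\ \sum_{1\le k\le N,\ \lambda^{(k,i)}>1}\|E_id_k\|^2 .$$
Apply Minkowski's inequality to (10), over all workers and all consecutive marked pairs. With (7), this gives
$$X\le\|d_0\|+aX+(2+\sqrt{8\ell})\sqrt L .$$
By (6), $\sqrt L\le C_0+aX$, where $C_0^2=\Phi_0-\min\Phi+a^2\|d_0\|^2$. Since $a(3+\sqrt{8\ell})<1$, both $X$ and $L$ are bounded independently of $N$.

By (9), $p_k$ is a Cauchy sequence, so $w_k$ tends to a limit $w$. Put $\beta_k=1-|1-\lambda_k|$, so that $\beta_k\ge\lambda_k/2$. Then
$$\|E_i(x_{k+1}-w)\|\le(1-\beta_k)\|E_i(x_k-w)\|+2\beta_k\|w_k-w\| .$$
Since $\sum_k\beta_k=\infty$ for each worker, $x_k\to w$. Hence $d_k\to0$. □

For two workers, the $H$-matrix assumption can be dropped.

**Theorem 6** *There is an absolute constant $a_0>0$ with the following property. If $\ell=2$, (A) and (B) hold, and $\lambda^{(k,i)}\le1+a_0$ for all $k$ and $i$, then (2) converges to $x^*$ from every initial vector.*

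*Proof* Take $a_0\le\frac12$, fix $N$, and put $L=\sum_{k\le N}\mathcal L_k$. For each worker $i$, cut $\{0,\dots,N\}$ into consecutive windows $K=\{s,\dots,t-1\}$. Close a window as soon as $\sum_{k\in K}\theta_{k,i}\ge1$; the last window may be incomplete. Each of these sums is at most 2, and $\lambda^{(k,i)}<1$ except possibly at the last index of a window. Define
$$m_K=\max_{k\in K}\|E_id_k\|,\qquad\omega_K=\max_{s\le k\le t}\|E_i(w_k-w_s)\| .$$
Let $X^2=\sum m_K^2$ and $Y^2=\sum\omega_K^2$, summed over the windows of both workers.

We first bound $X$ by $Y$. The vectors $h_k=E_i(w_s-x_k)$ satisfy $h_s=E_id_s$ and
$$h_{k+1}=(1-\lambda^{(k,i)})h_k-\lambda^{(k,i)}E_i(w_k-w_s).$$
It follows that $m_K\le\|E_id_s\|+2\omega_K$. On a complete window,
$$\prod_{k\in K}|1-\lambda^{(k,i)}|\le\max\{\exp(-1),a_0\}\le\tfrac12,$$
so $\|E_id_t\|\le\frac12\|E_id_s\|+3\omega_K$. Minkowski's inequality now gives
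$$X\le2\|d_0\|+8Y.\tag{11}$$

Next we bound $Y$. Let $i'$ be the other worker, and choose $m\in K$ to minimize $\|E_{i'}d_m\|$. We have $r_m=(x_m)_--d_m$ and $(x_m)_-^T(z_k-z_m)\ge0$. For $s\le k\le t$, inequality (4) therefore gives
$$\tfrac12\|r_k-r_m\|^2\le\Phi_k-\Phi_m+d_m^T(z_k-z_m)\le P_K,$$
where
$$P_K=\sum_{j\in K}\big(\mathcal L_j+m_K\|E_i\Delta z_j\|+\|E_{i'}d_j\|\,\|E_{i'}\Delta z_j\|\big).$$
In particular, $\|r_k-r_s\|^2\le8P_K$. By Cauchy–Schwarz and (7), the sum of $P_K$ over the windows of one worker is at most $L+\sqrt8\,X\sqrt L$. Also,
$$\|E_i(z_k-z_s)\|^2\le2\sum_{j\in K}\|E_i\Delta z_j\|^2/\theta_{j,i}.$$
Since $w_k=z_k-r_k$, these estimates and (7) give
$$Y^2\le48L+91X\sqrt L .\tag{12}$$

By (11), (12) and Young's inequality, $X^2\le C(\|d_0\|^2+L)$ for an absolute constant $C$. By (6), $L\le\Phi_0-\min\Phi+a_0^2X^2$. Choose $a_0$ with $Ca_0^2<1$. Then $X$ is bounded independently of $N$. By (B), every window eventually closes, so $m_K\to0$ and $d_k\to0$. □

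**Remark 1** These results compare with earlier ones as follows.

- For the Jacobi-type splitting, the upper bound in Zhang et al. (2024, Theorem 6) is at most $2/(1+\rho(|B|)^2)$. For the five-point Laplacian on a $256\times256$ grid with $\Omega=D_M$, this is below $1.0001$. With 512 workers, Theorem 5 allows every upper bound below $1+1/67$, on every grid.
- The map $T^2$ is the composition of $x\mapsto x_+$ and $z\mapsto z-\nabla\Phi(z)$. Both are firmly nonexpansive, so $T^2$ is $2/3$-averaged (Combettes and Yamada 2015, Proposition 2.4). This is the source of the bound $3/2$ for a common parameter. Theorem 4 with $a=b$ allows independent parameters in any compact subset of $(1-1/\sqrt2,\,1+1/\sqrt2)\approx(0.293,\,1.707)$.
- For the red–black Gauss–Seidel multisplitting (3), Theorems 4–6 give convergence of the black components. The red components of $\hat x_i$ then converge as well, so the whole solution is obtained.

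## 4 Examples of divergence

Symmetry cannot be dropped from Theorem 5. Let $M=I-\rho S$, where $0<\rho<1$ and $S$ is the cyclic permutation matrix of order 4. Take $\Omega=I$ and choose $q$ so that $x^*>0$. Near $x^*$, iteration (2) with a constant parameter is affine and has the eigenvalue $1-\lambda(1+\rho^2)$. It therefore has 2-cycles at $\lambda=2/(1+\rho^2)$, which tends to 1 as $\rho\to1$.

The main example shows that Theorem 6 fails for three workers.

**Theorem 7** *Let $\bar a>0$, $\ell\ge3$, $q=0$ and $\Omega=I$. There exist a matrix $M$ with unit diagonal satisfying (A), nonoverlapping blocks, parameters $\lambda^{(k,i)}\in(0,1+\bar a]$ that are periodic in $k$, and an initial vector, such that $\|z_k\|$ tends to infinity geometrically. Only one parameter per period exceeds 1. The conclusion holds both for (2) and for the Gauss–Seidel multisplitting (3).*

Two workers will rotate a residual vector with little loss, while the third gains energy by over-relaxing across zero. Rotation by many projections and separation of time scales are ideas from Paszkiewicz (2012) and Kopecká and Müller (2014); see also Kopecká and Paszkiewicz (2017). Their divergent orbits are bounded and need infinite dimension. Here the complementarity condition produces growth in finite dimension.

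*Proof* It suffices to treat $\ell=3$, since further workers can be given decoupled unknowns.

We first study a model with unknowns $u_1,u_2\in\mathbb R^m$ and $\xi\in\mathbb R$, held by workers 1, 2 and 3 respectively. Let
$$V=[V_1,V_2,\tilde v]\in\mathbb R^{m\times(2m+1)},\qquad Q=(1-\varepsilon)I-V^TV .$$
With $\chi=(u_1,u_2,\xi)$ and $\zeta=(u_1,u_2,\xi_+)$, the model is
$$\chi'=\chi+\operatorname{diag}(\lambda_1I,\lambda_2I,\lambda_3)(Q\zeta-\chi).\tag{13}$$
We take $\varepsilon=0$ until Step 4. Put $s=V_1u_1+V_2u_2$ and $e=V\zeta=s+\xi_+\tilde v$. Then $u_i'=u_i-\lambda_iV_i^Te$, and
$$s'=s-(\lambda_1V_1V_1^T+\lambda_2V_2V_2^T)e,\qquad\xi'=\xi+\lambda_3(\xi_+-\tilde v^Te-\xi).\tag{14}$$

*Step 1: An ideal planar cycle.* Let $v=(0,1)$, $s\in\mathbb R^2$ and $e=s+\xi_+v$. We use two operations.

- A *push* with parameter $\lambda$ fixes $s$ and replaces $\xi$ by $\xi-\lambda(v^Ts+\xi)$.
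- A *turn* from $p$ to $p'$, where $0<\|p'\|<\|p\|$, fixes $\xi$ and replaces $e$ by $(p^Te/\|p\|^2)\,p'$.

Every turn is a product of orthogonal projections of $e$ onto lines. To see this, project onto $\mathbb Rp$, and then onto $j$ equally spaced lines leading to $\mathbb Rp'$. If $\varphi$ is the angle between $p$ and $p'$, these $j$ projections multiply the length by $\cos^j(\varphi/j)$, which exceeds $\|p'\|/\|p\|$ for large $j$. Projecting onto one more line and back reduces the factor to exactly $\|p'\|/\|p\|$.

Fix $0<a<\min\{\bar a,1\}$, and put $h_0=\sqrt{1-0.1a^2}$ and $h_1=\sqrt{1+0.5a^2}$. Start from $e=v$ and $\xi<0$, and perform four pushes, each followed by a turn:

| Push parameter | $\xi$ after the push | $e$ after the push | $e$ after the turn |
|---|---|---|---|
| $1$ | $-1$ | $(0,1)$ | $(h_0,0)$ |
| $1+a$ | $a$ | $(h_0,a)$ | $(h_1,\,0.6a)$ |
| $1$ | $0.4a$ | $(h_1,0)$ | $(1,\,0.6a)$ |
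| $1$ | $-0.2a$ | $(1,\,0.2a)$ | $(0,1)$ |

Each turn strictly decreases the norm, as required.

Keep these four turns, and change the second push parameter to $1+\alpha$, with $\alpha$ near $a$. Put $t=(h_0^2+a\alpha)/(h_0^2+a^2)$. The four values of $\xi$ become $-1$, $\alpha$, $\alpha-0.6at$ and $\alpha-1.2at$. The cycle ends at $e=\mu_0(\alpha)v$, where
$$\mu_0(\alpha)=\frac{(1+0.24a^2)\,t-0.2a\alpha}{1+0.04a^2}.$$
We have $\mu_0(a)=1$. Also $\mu_0'(a)>0$, because $(1+0.24a^2)/(1+0.9a^2)>0.2$.

Now *freeze the signs*: replace $\xi_+$ by $\xi$ in the states between the second and fourth pushes, and by 0 in all other states. The cycle becomes a linear map of $(s,\xi)$. This map depends only on $v^Ts$, so it has rank one, and its nonzero eigenvalue is $\mu_0(\alpha)$. On a small interval $[\alpha_-,\alpha_+]\subset(0,\bar a)$ around $a$, it therefore has the following property.

**(P)** The cycle map has a simple positive eigenvalue $\mu(\alpha)$ and a corresponding eigenvector, both continuous in $\alpha$, with $\mu(\alpha_-)<1<\mu(\alpha_+)$. Along the orbit of this eigenvector, $\xi$ is nonzero and has the prescribed signs.

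Property (P) persists under small perturbations of the finitely many linear maps that make up the cycle.

*Step 2: Realizing the cycle in (14).* Let $n_1,\dots,n_m$ be unit vectors along the projection lines, in order of use, with $n_m=v$. Embed the plane in $\mathbb R^m$, and perturb the $n_k$ to linearly independent unit vectors. Take the perturbation so small that (P) persists, and that $n_m^Te>0$ just before the last projection, for all $\alpha\in[\alpha_-,\alpha_+]$.

Choose orthonormal bases $(f_j)$ and $(g_j)$ of $\mathbb R^m$ such that, for every $k$,
$$\operatorname{span}\{f_k,\dots,f_m\}=\operatorname{span}\{n_k,\dots,n_m\},\qquad\operatorname{span}\{g_1,\dots,g_k\}=\operatorname{span}\{n_1,\dots,n_k\}.$$
These two spaces intersect in $\mathbb Rn_k$. Hence the vectors $f_j$ with $j<k$ and $g_j$ with $j>k$ together span $n_k^\perp$.

Let $1/\tau$ be a large integer, and set
$$V_1=[\tau f_1,\dots,\tau^mf_m],\qquad V_2=[\tau^mg_1,\dots,\tau g_m],\qquad\tilde v=(1-\tau)v .$$
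Then $\|V\|^2\le2\tau^2+(1-\tau)^2<1$. As $\tau\to0$, one step of (14) with $\lambda_1=\lambda_2=1$ tends to a push with parameter $\lambda_3$.

Replace the $k$th projection by a stage of $N=\tau^{1-2m}$ steps with
$$\lambda_1=\tau^{2(m-k)},\qquad\lambda_2=\tau^{2(k-1)},\qquad\lambda_3=0 .$$
Each step of this stage multiplies $e$ by $I-H_k$, where $H_k$ is positive semidefinite, $\|H_k\|\le2\tau^2$, and
$$NH_k=\sum_j\tau^{2(j-k)+1}f_jf_j^T+\sum_j\tau^{2(k-j)+1}g_jg_j^T .$$
Since $N\|H_kn_k\|\le2\tau$, we have
$$\|(I-H_k)^jn_k-n_k\|\le2\tau\qquad(0\le j\le N).\tag{15}$$
On $n_k^\perp$, the quadratic form of $NH_k$ is at least $c_k\tau^{-1}\|\cdot\|^2$, with $c_k>0$ independent of $\tau$. Thus all but one of the eigenvalues of $(I-H_k)^N$ tend to zero. Together with (15), this gives $(I-H_k)^N\to n_kn_k^T$. Hence (P) holds for small $\tau$.

Let $D(\alpha)=(D_1,D_2)$ be the change of $(u_1,u_2)$ over one period of the orbit in (P). Then $D_1=-V_1^T\sum\lambda_1e$, where the sum runs over the steps of the period. Consider $N^{-1}\sum\lambda_1n_m^Te$ as $\tau\to0$. In the last stage $\lambda_1=1$, and by (15) the contribution of this stage has a positive limit. The other stages contribute $O(\tau^2)$, and the pushes contribute $O(1/N)$. These estimates are uniform in $\alpha$. Since $V_1$ is invertible, $D_1\ne0$ on $[\alpha_-,\alpha_+]$ for small $\tau$.

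Fix such a $\tau$. Then replace $\lambda_3=0$ in the stages by a positive number so small that (P) and $D_1\neq0$ still hold. All parameters are now positive, and only $1+\alpha$ exceeds 1.

*Step 3: Positivity.* With frozen signs, the period map of (13) is the identity on the subspace $\{s=0,\ \xi=0\}$. On the quotient by this subspace, it is the period map of (14). So if $\mu(\alpha)>1$, then $\mu(\alpha)$ is also a simple eigenvalue of the period map of (13). Its eigenvector has
$$(u_1,u_2)=D(\alpha)/(\mu(\alpha)-1).$$

Let $\alpha_*$ be the largest solution of $\mu(\alpha)=1$ in $[\alpha_-,\alpha_+]$, and let $\alpha\downarrow\alpha_*$. During one period, $e$, $\xi$ and the increments of $u_1,u_2$ stay bounded. Hence, at every step of the period,
$$(\mu(\alpha)-1)\,\zeta\to\zeta_*=(D(\alpha_*),0),\qquad V\zeta_*=0 .$$
At $\alpha_*$ we have $D_1\ne0$ and $V_1D_1+V_2D_2=0$, so $D_2\ne0$ as well.

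Orthogonal changes of coordinates in $u_1$ and in $u_2$ preserve the form of (13). We may therefore assume that $D(\alpha_*)>0$ entrywise. Choose an orthogonal matrix $O$ with $O\zeta_*>0$. Since $Q^{1/2}\zeta_*=\zeta_*$, we can fix $\alpha>\alpha_*$ such that, throughout the period,
$$u_1>0,\qquad u_2>0,\qquad OQ^{1/2}\zeta>0 .\tag{16}$$

*Step 4: The LCP.* Take $\varepsilon>0$ small. The simple eigenvalue $\mu>1$, the strict signs of $\xi$ and the inequalities (16) all persist. The eigenvalues of $Q$ now lie in $(0,1)$. Put
$$C=OQ^{1/2},\qquad M=\begin{pmatrix}I&-C\\-C^T&I\end{pmatrix}.$$
Since $\|C\|<1$, assumption (A) holds.

Colour the first $2m+1$ indices red and give them to worker 1. Colour the others black, and identify them with $\chi=(u_1,u_2,\xi)$, distributed as before. The black part of $T^2(x)$ is $C^T(C\chi_+)_+$. Whenever (16) holds, this equals $Q\zeta$.

Start with the black part equal to the eigenvector. By homogeneity it follows (13) forever, and each period multiplies it by $\mu$. Since $u_1>0$, the norm $\|z_k\|$ grows geometrically. By the second observation in Sect. 2, the Gauss–Seidel multisplitting has the same black components. □

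**Remark 2** The divergence is caused by the complementarity condition. If the positive parts are omitted from (2), the error is multiplied by $I-\Lambda_k(I-B^2)$ at each step. These matrices are uniform contractions in the norm $\|\cdot\|_{I-B^2}$ whenever the parameters lie in a compact subset of $(0,2)$, for any number of workers.

## 5 Conclusions

For the Jacobi-type two-step method under (A) and (B), a problem-independent range of independent over-relaxation exists for two workers and not for three. For symmetric $H_+$-matrices with $\Omega\ge D_M$, such a range exists for every fixed number of workers, because of the path inequality in Lemma 3.

The constants in Theorems 4–6 are not claimed to be optimal, and the value of $a_0$ given by the proof is very small. We have not determined whether the dependence on $\ell$ in Theorem 5 is necessary. The convergence theorems do not cover SOR multisplittings in general orderings, or the value $\lambda=1.9$ used in one experiment of Zhang et al. (2024).
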